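\documentclass{article}
\usepackage[a4paper, left=0.8in, right=0.8in, top=1in, bottom=1in]{geometry}
\usepackage{enumerate,mathtools,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\begin{document}

\title{The Error of the State-Dependent Riccati Equation:\\ Two-Sided Bounds and Optimal Semilinear Forms near an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The State-Dependent Riccati Equation (SDRE) approximates the value function $V$ of a nonlinear regulator problem by a function $V_S$ that depends on a semilinear form of the dynamics. Saluzzi bounded $|V_S-V|$ by two integrals of the Hamilton--Jacobi--Bellman residual, one of them along the unknown optimal trajectory. We sharpen this estimate in two ways, for smooth systems with stabilizable and detectable linearization. First, under explicit smallness conditions, we enclose the signed error in an interval computed along the SDRE trajectory. For $C^3$ forms the conditions hold near the equilibrium, where the error is $O(\|x\|^3)$ and the interval has length $O(\|x\|^5)$. Second, when the Riccati matrix of the linearization is positive definite, we minimize the local error over the semilinear form. We give a closed formula for its best leading constant in a class of Lipschitz forms. If the real eigenvalues of the linearized closed loop are simple, we construct a Lipschitz form whose maximal error on small spheres is optimal among all continuous forms, and we obtain a necessary and sufficient condition for the existence of a form with locally vanishing residual. Such a form always exists when there is no real eigenvalue, and generically does not exist when there is a simple one.
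\end{abstract}

\section{Introduction}

Optimal feedback laws for nonlinear systems are characterized by the Hamilton--Jacobi--Bellman (HJB) equation, which can rarely be solved when the state has many components. The State-Dependent Riccati Equation (SDRE) is a widely used substitute. One writes the drift in a semilinear form $f(x)=A(x)x$, solves the Riccati equation of the Linear Quadratic Regulator (LQR) with coefficients frozen at $x$, and approximates the value function $V$ by $V_S(x)=x^\top P(x)x$, where $P(x)$ is the Riccati solution. The associated feedback is locally stabilizing \cite{MC98,BLT07}. This paper concerns the size of the error $V_S-V$, and the extent to which it can be reduced by the choice of $A$.

Our starting point is the analysis of Saluzzi \cite{Sal}. Let $E$ be the residual of $V_S$ in the HJB equation. Proposition 3.1 of \cite{Sal} states that, near the origin,
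\begin{equation}\label{eq:old}
|V_S(x)-V(x)|\le\max\Bigl\{\int_0^\infty|E(y^*(t))|\,dt,\ \int_0^\infty|E(\tilde y(t))|\,dt\Bigr\},
\end{equation}
where $y^*$ is the optimal trajectory and $\tilde y$ is the trajectory of the feedback built from $\nabla V_S$. Since $y^*$ is unknown, the second integral is proposed there as a practical indicator. More recently, Liu \cite[Theorem 2]{Liu} treated a general approximation $W$ whose residual is at most $\varepsilon<1$ times a positive definite state cost on a sublevel set, and proved the verifiable estimate $|W-V|\le\varepsilon W/(1-\varepsilon)$. Both bounds are of first order in the residual, and neither gives the sign of the error. Related residual arguments appear in \cite{BKP} for Taylor approximations and in \cite{Che} for controlled diffusions.

The freedom in the choice of $A$ has also been studied. Huang and Lu \cite{HL96} showed that if $\nabla V(x)=2P(x)x$ with $P(x)$ positive definite, then $P$ solves the SDRE for some semilinear form. This recovers the optimal feedback, but it gives $V_S=\frac12x^\top\nabla V$, which differs from $V$ unless $V$ is homogeneous of degree two. The residual is minimized numerically over families of forms in \cite{JA20,DKS22}. Proposition 3.2 of \cite{Sal} makes it vanish at one fixed state, provided that it changes sign between two forms. These results leave open whether some form has zero residual on a whole neighborhood of the origin, and what error remains when none does.

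\subsection{Contributions and Outline}

We consider smooth systems with stabilizable and detectable linearization. Let $P_0$ and $C_0$ be the Riccati matrix and the closed-loop matrix of the linearized problem, and let $k\ge2$ be the order of the nonlinearity ($k=2$ is always allowed). We prove the following results.
\begin{itemize}
\item Under explicit smallness conditions, $V_S(x)-V(x)$ lies in an interval determined by $\tilde y$, one adjoint equation, and Lipschitz constants on a tube around $\tilde y$ (Theorem \ref{thm:encl}). For the regular forms of Definition \ref{def:form}, the conditions hold near the origin. There the bound \eqref{eq:old} is $O(\|x\|^{k+1})$, whereas the interval has length $O(\|x\|^{3k-1})$. We also show that $y^*$ cannot simply be deleted from \eqref{eq:old}.
\item Along the real eigenvectors of $C_0$, the term of order $k+1$ in the error is the same for all regular forms. If $P_0\succ0$, these explicit terms give the best constant in the bound $|V_S-V|=O(\|x\|^{k+1})$ over all regular forms (Theorem \ref{thm:const}).
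\item If $P_0\succ0$ and the real eigenvalues of $C_0$ are simple, one regular form is optimal on small spheres among all continuous forms, with no remainder term (Theorem \ref{thm:opt}). Under these assumptions we characterize the existence of a form with zero residual near the origin (Corollary \ref{cor:exact}).
\end{itemize}
These results require more smoothness than those of \cite{Sal,Liu}.

Section \ref{sec:problem} sets up the control problem and the SDRE. Section \ref{sec:bounds} proves the two-sided bound. Section \ref{sec:forms} minimizes the error over the semilinear form and applies the results to the Van der Pol and Allen--Cahn models. Section \ref{sec:concl} lists some open questions.

\section{The Infinite Horizon Control Problem}\label{sec:problem}

Let $d\ge2$, and let $f:\R^d\to\R^d$ and $B:\R^d\to\R^{d\times m}$ be smooth ($C^\infty$), with $f(0)=0$. Given symmetric matrices $Q\succeq0$ and $R\succ0$, consider
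\[
\dot y=f(y)+B(y)u,\quad y(0)=x,\qquad
J(u;x)=\int_0^\infty\ell(y,u)\,dt,\quad \ell(y,u)=y^\top Qy+u^\top Ru .
\]
The value function is $V(x)=\inf J(u;x)$, where $u$ ranges over $L^\infty(0,\infty;\R^m)$ and $J=+\infty$ if the trajectory blows up. Put
\[
S(x)=B(x)R^{-1}B(x)^\top,\qquad H(x,p)=2p^\top f(x)-p^\top S(x)p+x^\top Qx .
\]
The HJB equation reads $H(x,\frac12\nabla V)=0$. Completing the square gives
\begin{equation}\label{eq:square}
2p^\top\bigl(f(x)+B(x)u\bigr)+\ell(x,u)=H(x,p)+\|u+R^{-1}B(x)^\top p\|_R^2,
\end{equation}
where $\|u\|_R^2=u^\top Ru$. Norms without a subscript are Euclidean norms or the induced operator norms.

Set $A_0=Df(0)$ and $S_0=S(0)$. Throughout the paper, $(A_0,B(0))$ is stabilizable and $(A_0,Q^{1/2})$ is detectable. Then
\[
A_0^\top P_0+P_0A_0-P_0S_0P_0+Q=0
\]
has a unique symmetric solution for which $C_0=A_0-S_0P_0$ is Hurwitz. It is positive semidefinite, and it is positive definite if, for instance, $Q\succ0$. We fix an integer $k\ge2$ such that
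\[
f(x)=A_0x+O(\|x\|^k),\qquad B(x)=B(0)+O(\|x\|^{k-1}).
\]

The next result is classical. We include the localization argument because $Q$ may be singular and the controls are not required to be stabilizing.

\begin{proposition}\label{prop:V}
Near the origin, $V$ is smooth, solves the HJB equation, and satisfies $V(x)=x^\top P_0x+O(\|x\|^3)$. For small $x$, the feedback $u^*=-\frac12R^{-1}B^\top\nabla V$ is optimal, and its trajectory satisfies $\|y^*(t)\|\le c\,e^{-\lambda t}\|x\|$ with $c,\lambda>0$ independent of $x$.
\end{proposition}

\begin{proof}
The Hamiltonian matrix of the linearized problem is hyperbolic, and its stable subspace is the graph of $P_0$. In this situation the stable manifold construction of \cite{Lukes,vdS} yields a smooth local solution $\hat V=x^\top P_0x+O(\|x\|^3)$ of the HJB equation. The corresponding closed loop has linearization $C_0$, so it is locally exponentially stable, and by \eqref{eq:square} its cost is $\hat V(x)$.

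Choose $Y$ such that $A_Y=A_0-YQ^{1/2}$ is Hurwitz, and $N\succ0$ with $A_Y^\top N+NA_Y=-3I$. By Young's inequality there is $c>0$ such that
\begin{equation}\label{eq:detect}
2y^\top N\bigl(f(y)+B(y)u\bigr)\le-\|y\|^2+c\,\ell(y,u)\qquad\text{for all small $y$ and all $u$.}
\end{equation}
Let $x$ be small and $J(u;x)\le\hat V(x)$. Integrating \eqref{eq:detect} shows that $y$ stays near the origin and belongs to $L^2$. Then $\dot y\in L^2$, so $y(t)\to0$. Integrating \eqref{eq:square} with $p=\frac12\nabla\hat V(y)$ now gives $J(u;x)\ge\hat V(x)$. Hence $V=\hat V$ near the origin.
\end{proof}

\subsection{Semilinear Forms and the SDRE}

\begin{definition}\label{def:form}
A \emph{semilinear form} is a continuous matrix function $A$, defined on a neighborhood of the origin, with $A(x)x=f(x)$. It is \emph{regular} if it is $C^3$ away from the origin and $D^j(A-A_0)(x)=O(\|x\|^{k-1-j})$ for $0\le j\le3$.
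\end{definition}

Every form satisfies $A(0)=A_0$, and regular forms are Lipschitz near the origin. For $k=2$, every $C^3$ form is regular. For any $k$, the smooth form
\[
A^\circ(x)=\int_0^1Df(tx)\,dt
\]
is regular. Given a form $A$, let $P(x)$ be the stabilizing solution of the SDRE
\begin{equation}\label{eq:sdre}
A(x)^\top P(x)+P(x)A(x)-P(x)S(x)P(x)+Q=0,
\end{equation}
that is, the unique symmetric solution with $A(x)-S(x)P(x)$ Hurwitz. By the implicit function theorem, it exists near the origin and is a smooth function of the pair $(A(x),S(x))$. Multiplying \eqref{eq:sdre} by $x$ on both sides gives
\begin{equation}\label{eq:level}
H\bigl(x,P(x)x\bigr)=0 .
\end{equation}
We set $V_S(x)=x^\top P(x)x$. Wherever $V_S$ is differentiable, its residual, feedback and closed-loop field are
\[
E=H\bigl(\cdot,\tfrac12\nabla V_S\bigr),\qquad
\tilde u=-\tfrac12R^{-1}B^\top\nabla V_S,\qquad F=f+B\tilde u .
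\]
These are the residual and the corrected feedback of \cite{Sal}.

\section{Two-Sided Error Bounds based on the Residual}\label{sec:bounds}

Let $\Omega$ be an open neighborhood of the origin on which $V_S$ is $C^2$ with locally Lipschitz Hessian. Then $DF(0)=C_0$, $E(y)=O(\|y\|^2)$ and $\nabla E(y)=O(\|y\|)$. Fix $x\in\Omega$, not necessarily small, such that the solution $\tilde y$ of $\dot y=F(y)$, $y(0)=x$, stays in $\Omega$ and tends to zero. Since $C_0$ is Hurwitz, the convergence is exponential, and the transition matrix of $\dot z=DF(\tilde y(t))z$ satisfies
\begin{equation}\label{eq:Phi}
\|\Phi(t,s)\|\le Ke^{-\lambda(t-s)},\qquad t\ge s\ge0,
\end{equation}
for some $K,\lambda>0$. With $G=BR^{-1/2}$, define
\[
\eta=\int_0^\infty E(\tilde y)\,dt,\qquad
\psi(t)=\int_t^\infty\Phi(s,t)^\top\nabla E(\tilde y(s))\,ds,\qquad
\Gamma=\frac14\int_0^\infty\|G(\tilde y)^\top\psi\|^2\,dt .
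\]
Thus $\psi$ is the exponentially decaying solution of the adjoint equation $-\dot\psi=DF(\tilde y)^\top\psi+\nabla E(\tilde y)$. We use two hypotheses.
\begin{enumerate}
\item[(H1)] For some $\rho>0$, the closed balls of radius $\rho$ centered at the points $\tilde y(t)$ lie in $\Omega$. On each of them $\|G\|\le g$, and $DF$, $\nabla E$, $G$ are Lipschitz with constants $L_F$, $L_E$, $L_G$.
\item[(H2)] There is a minimizing sequence for $V(x)$ whose trajectories $y_n$ stay in $\Omega$, tend to zero, and satisfy $\limsup_n\int_0^\infty|E(y_n)|\,dt\le M<\infty$.
\end{enumerate}
The number $M$ is only a rough a priori bound and does not enter the final estimate. Remark \ref{rem:H2} and Corollary \ref{cor:local} show how to obtain it without computing an optimal trajectory. The proof below follows the principle of the perturbation method in a posteriori analysis \cite{TV09,KTV13}: an adjoint state gives the gradient of the cost, and a curvature bound turns the gradient into an error estimate.

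\begin{theorem}\label{thm:encl}
Assume {\rm(H1)} and {\rm(H2)}, and set
\[
\gamma=\frac{2Kg}{\lambda},\qquad
\theta=\frac{\gamma^2}{2}\bigl(L_E+L_F\|\psi\|_{L^\infty}\bigr)+\gamma L_G\|\psi\|_{L^\infty}.
\]
If
\begin{equation}\label{eq:small}
KL_F\rho\le\lambda,\qquad 2K^2g^2\max\{\eta+M,\Gamma\}<\lambda\rho^2,\qquad\theta<1,
\end{equation}
then
\begin{equation}\label{eq:encl}
\frac{\Gamma}{1+\theta}-\eta\ \le\ V_S(x)-V(x)\ \le\ \frac{\Gamma}{1-\theta}-\eta .
\end{equation}
\end{theorem}

\begin{proof}
For a trajectory in $\Omega$, write the control as $u=\tilde u(y)+R^{-1/2}w$, so that
\begin{equation}\label{eq:pert}
\dot y=F(y)+G(y)w,\qquad y(0)=x .
\end{equation}
If $y(t)\to0$ and $E(y)$ is integrable, integrating \eqref{eq:square} with $p=\frac12\nabla V_S(y)$ gives the usual verification identity
\begin{equation}\label{eq:ident}
J(u;x)=V_S(x)+\int_0^\infty E(y)\,dt+\|w\|_{L^2}^2 .
\end{equation}
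Let $\mathcal W=\{w\in L^2:2K^2g^2\|w\|_{L^2}^2<\lambda\rho^2\}$.

\emph{Step 1: trajectories with $w\in\mathcal W$ stay in the tube.} Let $y$ solve \eqref{eq:pert}, and set $z=y-\tilde y$. Then
\[
\dot z=DF(\tilde y)z+q,\quad z(0)=0,\qquad q=F(y)-F(\tilde y)-DF(\tilde y)z+G(y)w .
\]
On any interval $[0,T]$ on which $\|z\|\le\rho$, estimate \eqref{eq:Phi} and the first condition in \eqref{eq:small} give
\[
\|z\|_{L^2}\le\frac K\lambda\|q\|_{L^2},\qquad
\|z\|_{L^\infty}\le\frac K{\sqrt{2\lambda}}\|q\|_{L^2},\qquad
\|q\|_{L^2}\le\frac{L_F\rho}2\|z\|_{L^2}+g\|w\|_{L^2}\le\frac12\|q\|_{L^2}+g\|w\|_{L^2}.
\]
Hence $\|q\|_{L^2}\le2g\|w\|_{L^2}$, and $\|z\|_{L^\infty}^2\le2K^2g^2\|w\|_{L^2}^2/\lambda<\rho^2$. By continuation, $y$ exists for all times, $\|z(t)\|<\rho$, and
\begin{equation}\label{eq:gain}
\|z\|_{L^2(0,\infty)}\le\gamma\|w\|_{L^2(0,\infty)} .
\end{equation}
Since also $\dot z\in L^2$, we have $y\in L^2$ and $y(t)\to0$. Thus \eqref{eq:ident} applies.

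\emph{Step 2: expansion of the cost on $\mathcal W$.} Integrating $\frac{d}{dt}(\psi^\top z)=\psi^\top q-\nabla E(\tilde y)^\top z$ gives $\int_0^\infty\nabla E(\tilde y)^\top z\,dt=\int_0^\infty\psi^\top q\,dt$. Therefore \eqref{eq:ident} becomes
\begin{equation}\label{eq:expand}
J(u;x)=V_S(x)+\eta+\|w\|_{L^2}^2+\langle G(\tilde y)^\top\psi,w\rangle_{L^2}+\mathcal E(w),
\end{equation}
where
\begin{align*}
\mathcal E(w)=\int_0^\infty\Bigl(&E(y)-E(\tilde y)-\nabla E(\tilde y)^\top z
+\psi^\top\bigl[F(y)-F(\tilde y)-DF(\tilde y)z\bigr]\\
&+\psi^\top\bigl[G(y)-G(\tilde y)\bigr]w\Bigr)\,dt .
\end{align*}
By (H1) and \eqref{eq:gain}, $|\mathcal E(w)|\le\theta\|w\|_{L^2}^2$.

\emph{Step 3: the left inequality.} Take $w=-G(\tilde y)^\top\psi/(2+2\theta)$. Then $\|w\|_{L^2}^2=\Gamma/(1+\theta)^2$, so $w\in\mathcal W$, and the corresponding control $u$ is bounded. From \eqref{eq:expand},
\[
V(x)\le J(u;x)\le V_S(x)+\eta-\frac{\Gamma}{1+\theta}.
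\]

\emph{Step 4: the right inequality.} Let $u_n$ be the controls in (H2), with corrections $w_n$. By \eqref{eq:ident} and Step 3,
\[
\limsup_n\|w_n\|_{L^2}^2\le V(x)-V_S(x)+M\le\eta+M .
\]
Hence $w_n\in\mathcal W$ for large $n$, and \eqref{eq:expand} yields
\[
J(u_n;x)-V_S(x)-\eta\ge(1-\theta)\|w_n\|_{L^2}^2-2\sqrt\Gamma\,\|w_n\|_{L^2}\ge-\frac{\Gamma}{1-\theta}.
\]
Letting $n\to\infty$ finishes the proof.
\end{proof}

The interval in \eqref{eq:encl} has length $2\theta\Gamma/(1-\theta^2)$. If $L_E\le\varepsilon$ and $\|\nabla E(\tilde y)\|\le\varepsilon\|\tilde y\|$, with the other quantities bounded, then $\theta=O(\varepsilon)$ and $\Gamma=O(\varepsilon^2)$. In this sense the length is cubic in the residual.

\begin{remark}\label{rem:H2}
Hypothesis (H2) follows from a residual test of the kind used in \cite{Liu}, by the last-exit argument of that paper. Suppose that $Q\succ0$, that $\Omega$ is bounded with $V_S$ continuous on $\overline\Omega$, and that
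\[
|E(y)|\le\varepsilon\,y^\top Qy\ \text{ on }\Omega,\qquad(1+\varepsilon)\bigl(V_S(x)+\eta\bigr)<\min_{\partial\Omega}V_S .
\]
A trajectory of finite cost lies in $L^2$, and then tends to zero by \eqref{eq:detect}. If it meets $\partial\Omega$, integrating \eqref{eq:square} from the last such time gives $\min_{\partial\Omega}V_S\le(1+\varepsilon)J$. Since $V(x)\le V_S(x)+\eta$ by \eqref{eq:ident}, nearly optimal trajectories stay in $\Omega$. Thus (H2) holds with $M=\varepsilon(V_S(x)+\eta)$.
\end{remark}

Near the origin all the hypotheses are automatic, also for singular $Q$.

\begin{corollary}\label{cor:local}
Let $A$ be regular. For all small $x\ne0$, the bound \eqref{eq:encl} holds with $\eta=O(\|x\|^{k+1})$, $\Gamma=O(\|x\|^{2k})$ and $\theta=O(\|x\|^{k-1})$. In particular,
\[
V_S(x)-V(x)=\Gamma-\eta+O(\|x\|^{3k-1}).
\]
\end{corollary}

\begin{proof}
By the chain rule, $D^j(P-P_0)=O(\|x\|^{k-1-j})$ for $j\le3$ away from the origin. Hence $p=\frac12\nabla V_S-P_0x$ satisfies $D^jp=O(\|x\|^{k-j})$ for $j\le2$, and $V_S$ has a Lipschitz Hessian on a ball $\Omega$ around the origin. We have
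\[
E=H(x,P_0x)+2p^\top(f-SP_0x)-p^\top Sp,
\]
where the smooth function $H(x,P_0x)$ is $O(\|x\|^{k+1})$. Therefore $D^jE=O(\|x\|^{k+1-j})$ for $j\le2$.

A quadratic Lyapunov function for $C_0$ gives \eqref{eq:Phi} and $\|\tilde y(t)\|\le Ke^{-\lambda t}\|x\|$, with constants independent of the small state $x$. It follows that $\eta=O(\|x\|^{k+1})$ and $\psi(t)=O(e^{-\lambda t}\|x\|^k)$. With $\rho=\|x\|$, hypothesis (H1) holds with $g,L_F,L_G=O(1)$ and $L_E=O(\|x\|^{k-1})$. By Proposition \ref{prop:V}, (H2) holds with $M=O(\|x\|^{k+1})$. This proves the stated orders, and \eqref{eq:small} follows for small $x$.
\end{proof}

\begin{example}[The SDRE integral alone is not a bound]
Take $d=m=2$, $B=Q=R=I$, and $f(x)=A(x)x$, where
\[
A(x)=\begin{pmatrix}-x_1^2/2&x_1\\x_1&x_1^2/2\end{pmatrix},\qquad
P(x)=\begin{pmatrix}1&x_1\\x_1&1+x_1^2\end{pmatrix}.
\]
Since $A=\frac12(P-P^{-1})$ and $A-P=-(1+x_1^2/2)I$, the matrix $P$ is the stabilizing solution of \eqref{eq:sdre}. With $\varphi=2x_1x_2(1+x_2)$ we find
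\[
\nabla V_S=2Px+(\varphi,0)^\top,\qquad E=-(1+x_1^2/2)\,x_1\varphi-\varphi^2/4 .
\]
The axis $x_2=0$ is invariant under $F$, and $E$ vanishes on it. Thus $\int_0^\infty|E(\tilde y)|\,dt=0$ for $x=(r,0)$. On the other hand, $\psi(t)=(0,-\frac23r^2e^{-2t})^\top+O(r^3e^{-2t})$, so Corollary \ref{cor:local} gives
\[
V_S(r,0)-V(r,0)=\frac{r^4}{36}+O(r^5).
\]
Hence \eqref{eq:old} becomes false in every neighborhood of the origin if the integral along $y^*$ is removed. Here the leading error is entirely accounted for by $\Gamma$.
\end{example}

\section{Optimal Semilinear Forms}\label{sec:forms}

We now minimize the error over $A$. The answer is governed by the compact, possibly empty, set
\[
\Sigma=\{v\in\Sph:\ C_0v=-\mu_vv\ \text{ for some }\mu_v>0\}
\]
of real unit eigenvectors of $C_0$. Let $h$ be the homogeneous Taylor term of degree $k+1$ of
\[
H(x,P_0x)=2x^\top P_0\bigl(f(x)-A_0x\bigr)-x^\top P_0\bigl(S(x)-S_0\bigr)P_0x,
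\]
and define
\begin{equation}\label{eq:kappa}
\kappa(v)=\frac{k-1}{2(k+1)}\,\frac{h(v)}{\mu_v},\qquad v\in\Sigma .
\end{equation}

We work in polar coordinates $x=r\omega$. Let $\mathcal R$ denote the scalar, vector or matrix functions that are smooth on $(-r_0,r_0)\times\Sph$ for some $r_0>0$ and are $O(|r|^{k-1})$. By Taylor's formula, such a function is $r^{k-1}$ times a smooth function. As a function of $x=r\omega$ with $r>0$, its $j$th derivatives are therefore $O(\|x\|^{k-1-j})$. The rescaled Hamiltonian
\[
\hat H(r,\omega,\pi)=r^{-2}H\bigl(r\omega,r(P_0\omega+\pi)\bigr)
\]
is smooth across $r=0$ and is a quadratic polynomial in $\pi\in\R^d$. For bounded $\pi$,
\begin{equation}\label{eq:Hhat}
\hat H(r,\omega,\pi)=2\pi^\top C_0\omega-\pi^\top S_0\pi+r^{k-1}\bigl(h(\omega)+O(|r|+\|\pi\|)\bigr).
\end{equation}
We also put $\nu(r,\omega)=r^{-2}V(r\omega)-\omega^\top P_0\omega$.

\subsection{The Best Error Constant}

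The first lemma shows that, along $\Sigma$, the constraint \eqref{eq:level} already fixes the leading error.

\begin{lemma}\label{lem:lead}
We have $V(x)=x^\top P_0x+V_{k+1}(x)+O(\|x\|^{k+2})$, where $V_{k+1}$ is a homogeneous polynomial of degree $k+1$ with $\nabla V_{k+1}(x)^\top C_0x=-h(x)$. In particular $\nu\in\mathcal R$. Moreover, let $v\in\Sigma$ and $x=rv$. If $p=P_0x+O(r^k)$ and $H(x,p)=0$, then, as $r\downarrow0$,
\[
x^\top p-V(x)=\kappa(v)r^{k+1}+O(r^{k+2}).
\]
\end{lemma}

\begin{proof}
Suppose that $V=x^\top P_0x+V_j+O(\|x\|^{j+1})$, with $V_j$ homogeneous of degree $j$ and $3\le j\le k+1$. The HJB equation says that \eqref{eq:Hhat} vanishes at a point $\pi=\frac12r^{j-2}\nabla V_j(\omega)+O(r^{j-1})$. If $j\le k$, the coefficient of $r^{j-2}$ gives $\nabla V_j^\top C_0x=0$. Then $V_j$ is constant along $e^{tC_0}x\to0$, so $V_j=0$. By induction we reach $j=k+1$, where the same coefficient gives the stated equation.

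By Euler's identity, $V_{k+1}(v)=h(v)/((k+1)\mu_v)$. Write $p=r(P_0v+\pi)$ with $\pi=O(r^{k-1})$. Since $2k-2\ge k$, equation \eqref{eq:Hhat} gives $2\mu_v\,v^\top\pi=h(v)r^{k-1}+O(r^k)$. Hence
\[
x^\top p-V(x)=\Bigl(\frac12-\frac1{k+1}\Bigr)\frac{h(v)}{\mu_v}\,r^{k+1}+O(r^{k+2}).\qedhere
\]
\end{proof}

The second lemma shows that $V_S$ can be prescribed freely away from $\Sigma$. Its last step, the recovery of $A$ from $P$, is a version of the observation in \cite{HL96} with control of the regularity.

\begin{lemma}\label{lem:real}
Assume $P_0\succ0$. Let $\pi^0\in\mathcal R$ be vector valued, and suppose that $\hat H(r,\omega,\pi^0(r,\omega))=0$ for all small $r$ and all $\omega$ in an open set $\mathcal N\supseteq\Sigma$. Then there is a regular form, smooth away from the origin, such that for all small $r>0$ and all $\omega\in\Sph$,
\[
V_S(r\omega)=r^2\bigl(\omega^\top P_0\omega+\omega^\top\pi^0(r,\omega)\bigr).
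\]
\end{lemma}

\begin{proof}
The tangent field $b(\omega)=C_0\omega-(\omega^\top C_0\omega)\omega$ vanishes exactly on $\Sigma$. Expand
\[
\hat H(r,\omega,\pi^0+tb)=\alpha_0+2\alpha_1t-\alpha_2t^2 .
\]
The coefficients are smooth in $(r,\omega)$. By \eqref{eq:Hhat}, $\alpha_0\in\mathcal R$ and $\alpha_1(0,\omega)=\|b(\omega)\|^2$. By assumption, $\alpha_0=0$ for $\omega\in\mathcal N$. Choose an open set $\mathcal N'\supseteq\Sigma$ with closure in $\mathcal N$. For small $r$, the function $\alpha_1$ has a positive lower bound outside $\mathcal N'$. Set
\[
t=-\frac{\alpha_0}{\alpha_1+\sqrt{\alpha_1^2+\alpha_0\alpha_2}}\ \text{ outside }\mathcal N',\qquad t=0\ \text{ on }\mathcal N .
\]
The two definitions agree on the overlap. Thus $\pi=\pi^0+tb$ belongs to $\mathcal R$, and on the whole sphere it satisfies $\hat H(r,\omega,\pi)=0$ and $\omega^\top\pi=\omega^\top\pi^0$.

Next define the symmetric matrices
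\[
P=P_0+\pi\omega^\top+\omega\pi^\top-(\omega^\top\pi)\omega\omega^\top,\qquad
\Delta=(A^\circ)^\top P+PA^\circ-PSP+Q,
\]
with $A^\circ$ and $S$ evaluated at $r\omega$. Both $P-P_0$ and $\Delta$ belong to $\mathcal R$. Since $P\omega=P_0\omega+\pi$, we have $\omega^\top\Delta\omega=\hat H(r,\omega,\pi)=0$. For small $r$ the matrix $P$ is invertible, and
\[
Z=-\tfrac12P^{-1}\bigl(\Delta-\Delta\omega\omega^\top+\omega\omega^\top\Delta\bigr)\in\mathcal R
\]
satisfies $Z\omega=0$ and $PZ+Z^\top P=-\Delta$. Hence $A=A^\circ+Z$, with $A(0)=A_0$, is a regular form for which $P$ solves \eqref{eq:sdre}. This solution is stabilizing because $A-SP\to C_0$ as $r\to0$. Finally, $V_S(r\omega)=r^2\omega^\top P\omega$ has the required value.
\end{proof}

\begin{theorem}\label{thm:const}
Every form with $A(x)=A_0+O(\|x\|^{k-1})$ satisfies
\begin{equation}\label{eq:rigid}
V_S(rv)-V(rv)=\kappa(v)r^{k+1}+O(r^{k+2}),\qquad v\in\Sigma .
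\end{equation}
Assume in addition that $P_0\succ0$. If $\Sigma=\emptyset$, some regular form has $V_S=V$ near the origin. If $\Sigma\ne\emptyset$, then
\begin{equation}\label{eq:best}
\inf_{A\ \mathrm{regular}}\ \limsup_{x\to0}\frac{|V_S(x)-V(x)|}{\|x\|^{k+1}}=\max_{v\in\Sigma}|\kappa(v)| .
\end{equation}
\end{theorem}

\begin{proof}
For such a form, $P(x)x=P_0x+O(\|x\|^k)$. Thus \eqref{eq:rigid} follows from \eqref{eq:level} and Lemma \ref{lem:lead}, and it gives the inequality $\ge$ in \eqref{eq:best}. If $\Sigma=\emptyset$, apply Lemma \ref{lem:real} with $\mathcal N=\emptyset$ and $\pi^0=\nu\omega$.

For the remaining inequality, let $P^\circ$ and $V_S^\circ$ correspond to $A^\circ$. The smooth function $V_S^\circ-V$ equals $e(x)+O(\|x\|^{k+2})$, with $e$ homogeneous of degree $k+1$, and $e=\kappa$ on $\Sigma$ by \eqref{eq:rigid}. Given $\varepsilon>0$, choose a smooth function $\chi:\Sph\to[0,1]$ that equals one near $\Sigma$ and is supported where $|e|<\max_\Sigma|\kappa|+\varepsilon$. By \eqref{eq:level}, Lemma \ref{lem:real} applies to
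\[
\pi^0=\chi\,\bigl(P^\circ(r\omega)-P_0\bigr)\omega+(1-\chi)\,\nu\omega .
\]
It produces a regular form with $V_S-V=\chi(\omega)(V_S^\circ-V)$. For this form, the upper limit in \eqref{eq:best} is at most $\max_\Sigma|\kappa|+\varepsilon$.
\end{proof}

\subsection{The Exact Minimal Error}

To decide whether the error can vanish identically, its leading term is not enough. We introduce the \emph{radial cost}
\begin{equation}\label{eq:Vbar}
\overline V(x)=\inf\Bigl\{\frac{\ell(x,u)}{2\mu}:\ \mu>0,\ u\in\R^m,\ f(x)+B(x)u=-\mu x\Bigr\},
\end{equation}
with $\inf\emptyset=+\infty$. In the linear problem frozen at $x$, the quotient is the cost of the trajectory $e^{-\mu t}x$. The function $\overline V$ does not depend on the semilinear form.

\begin{lemma}\label{lem:radial}
If $H(x,p)=0$, then $x^\top p\le\overline V(x)$. Equality holds if $f(x)-S(x)p=-\mu x$ for some $\mu>0$. In particular, $V_S\le\overline V$ for every form.
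\end{lemma}

\begin{proof}
For each pair $(\mu,u)$ admissible in \eqref{eq:Vbar}, identity \eqref{eq:square} reads
\[
\ell(x,u)-2\mu\,x^\top p=\|u+R^{-1}B(x)^\top p\|_R^2\ge0 .
\]
Under the additional assumption, $u=-R^{-1}B(x)^\top p$ is admissible and gives equality. The last claim follows from \eqref{eq:level}.
\end{proof}

We call $v\in\Sigma$ \emph{simple} if $-\mu_v$ is an algebraically simple eigenvalue of $C_0$. The correction used in Lemma \ref{lem:real} degenerates at $v$, because $b(v)=0$. The next lemma solves the equation $\hat H=0$ across this degeneracy, at the price of adding to $V$ a function of $r$ alone.

\begin{lemma}\label{lem:cap}
Let $v\in\Sigma$ be simple. For every sufficiently small closed spherical cap $U_v$ centered at $v$, and all small $r>0$, the minimum
\begin{equation}\label{eq:delta}
\delta_v(r)=\min_{\omega\in U_v}\bigl(\overline V(r\omega)-V(r\omega)\bigr)
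\end{equation}
is finite and is attained at a point that tends to $v$ as $r\downarrow0$. The germ of $\delta_v$ is therefore independent of the cap. It is smooth up to $r=0$, and
\[
\delta_v(r)=\kappa(v)r^{k+1}+O(r^{k+2}).
\]
Moreover, there is a smooth function $\pi_v(r,\omega)=O(|r|^{k-1})$, defined for small $|r|$ and $\omega\in U_v$, such that
\begin{equation}\label{eq:piv}
\hat H(r,\omega,\pi_v)=0,\qquad r^2\bigl(\omega^\top\pi_v-\nu(r,\omega)\bigr)=\delta_v(r)\quad\text{for }r>0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates.} Let the columns of $T_0\in\R^{d\times(d-1)}$ be an orthonormal basis of $v^\perp$. For small $z\in\R^{d-1}$, put $\omega(z)=(v+T_0z)/\|v+T_0z\|$, and let $T(z)$ be a smooth orthonormal frame of $\omega(z)^\perp$ with $T(0)=T_0$. In the basis $(v,T_0)$, the matrix $C_0+\mu_vI$ is block triangular, with diagonal blocks $0$ and
\[
\Lambda=T_0^\top(C_0+\mu_vI)T_0 .
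\]
Since $v$ is simple, $\Lambda$ is invertible. For $s\in\R$ and $\xi\in\R^{d-1}$, define
\[
\Psi(r,s,z,\xi)=\hat H\bigl(r,\omega,(\nu(r,\omega)+s)\,\omega+T(z)\xi\bigr),\qquad\omega=\omega(z).
\]
By \eqref{eq:Hhat} and $\nu\in\mathcal R$, the difference $\Psi(r,\cdot)-\Psi(0,\cdot)$ is $r^{k-1}$ times a smooth function. Furthermore, $\Psi(0,0,z,0)=0$ and $\partial_s\Psi(0,0,0,0)=-2\mu_v$. Using $T^\top C_0\omega=T^\top(C_0+\mu_vI)\omega$, we also obtain
\begin{equation}\label{eq:saddle}
\Psi(0,0,z,\xi)=2\xi^\top\Lambda z-\xi^\top T_0^\top S_0T_0\,\xi+O(\|(z,\xi)\|^3).
\end{equation}

\emph{Step 2: a critical point on the zero level.} Consider the system
\[
\Psi=0,\qquad\nabla_z\Psi=0,\qquad\nabla_\xi\Psi=0
\]
in the unknowns $(s,z,\xi)$. For $r=0$ it is solved by the origin, where its Jacobian is block triangular. By \eqref{eq:saddle}, the diagonal blocks are
\[
-2\mu_v\qquad\text{and}\qquad2\begin{pmatrix}0&\Lambda^\top\\\Lambda&-T_0^\top S_0T_0\end{pmatrix},
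\]
and both are invertible. The implicit function theorem gives a smooth solution $(s(r),z_c(r),\xi_c(r))=O(|r|^{k-1})$.

\emph{Step 3: a family of zeros through the critical point.} Put $\zeta=z-z_c(r)$. The function $\Psi$ is quadratic in $\xi$, and it vanishes together with its $(z,\xi)$-gradient at the critical point. Taylor's formula in $z$, with integral remainder, therefore gives
\[
\Psi\bigl(r,s(r),z,\xi_c(r)+\xi'\bigr)=\zeta^\top M_1\zeta+2\xi'^\top M_2\zeta-\xi'^\top M_3\xi',
\]
with smooth matrices $M_i(r,z)$ and $M_2(0,0)=\Lambda$. The function $\Psi(r,s(r),z,\xi_c(r))$ is smooth and $O(|r|^{k-1})$ uniformly in $z$, so $M_1=O(|r|^{k-1})$. The matrix equation
\[
M_1+X^\top(2M_2-M_3X)=0
\]
is solved by $X=0$ at $(r,z)=(0,0)$. Its derivative in $X$ there is the isomorphism $X\mapsto2X^\top\Lambda$. Hence it has a smooth solution $X(r,z)$ near $(0,0)$, and the equation shows that $X=O(|r|^{k-1})$. Set
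\[
\pi_v(r,\omega(z))=\bigl(\nu+s(r)\bigr)\omega(z)+T(z)\bigl(\xi_c(r)+X(r,z)\zeta\bigr).
\]
For small $|r|$ and $\omega$ in a fixed small cap $U_v$, we then have $\pi_v=O(|r|^{k-1})$, $\hat H(r,\omega,\pi_v)=0$ and $\omega^\top\pi_v=\nu+s(r)$.

\emph{Step 4: identification of the minimum.} For $r>0$, let $x=r\omega$ and $p=r(P_0\omega+\pi_v)$. Then $H(x,p)=0$ and $x^\top p=V(x)+r^2s(r)$. By Lemma \ref{lem:radial},
\[
r^2s(r)\le\overline V(r\omega)-V(r\omega),\qquad\omega\in U_v .
\]
At $z=z_c(r)$ we have $0=\nabla_\xi\Psi=2r^{-1}T^\top(f(x)-S(x)p)$. Thus $f(x)-S(x)p=-\mu x$ for some real $\mu$, and $\mu\to\mu_v>0$ as $r\to0$. Lemma \ref{lem:radial} then gives equality at $\omega(z_c(r))$. Hence $\delta_v(r)=r^2s(r)$. Its expansion follows from Lemma \ref{lem:lead}, applied to $p$ at $\omega=v$.
\end{proof}

\begin{theorem}\label{thm:opt}
\leavevmode
\begin{enumerate}[(i)]
\item Let $v\in\Sigma$ be simple, and let $A$ be any semilinear form. For every sufficiently small $r>0$, there is $\omega\in U_v$ such that
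\[
V_S(r\omega)-V(r\omega)=\delta_v(r).
\]
\item Assume that $P_0\succ0$ and that all real eigenvalues of $C_0$ are simple, so that $\Sigma$ is finite. Choose small disjoint caps $U_v$, and smooth functions $\chi_v:\Sph\to[0,1]$ supported in the interior of $U_v$ and equal to one near $v$. Then there is a regular form $A^*$, smooth away from the origin, whose approximation $V_S^*$ satisfies
\begin{equation}\label{eq:opt}
V_S^*(r\omega)-V(r\omega)=\sum_{v\in\Sigma}\chi_v(\omega)\,\delta_v(r)
\end{equation}
for all small $r>0$. Consequently, for every semilinear form $A$ there is $r_A>0$ such that
\begin{equation}\label{eq:minimax}
\max_{\|x\|=r}|V_S^*-V|=\max_{v\in\Sigma}|\delta_v(r)|\le\max_{\|x\|=r}|V_S-V|,\qquad0<r<r_A,
\end{equation}
where a maximum over the empty set is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) At a minimizer in \eqref{eq:delta}, Lemma \ref{lem:radial} gives $V_S-V\le\delta_v(r)$. We now find a point at which the opposite inequality holds. As $r\to0$, the matrices $(A-SP)(r\omega)$ converge to $C_0$ uniformly in $\omega$. Since $-\mu_v$ is simple, for small $r$ they have a simple negative eigenvalue near $-\mu_v$. Its real unit eigenvector $e_r(\omega)$ can be chosen continuous in $\omega$ and uniformly convergent to $v$. For small $r$, the map $e_r$ thus sends $U_v$ into itself, and by Brouwer's theorem it has a fixed point $\omega$. At $x=r\omega$, the vector $f(x)-S(x)P(x)x$ is a negative multiple of $x$. By \eqref{eq:level} and Lemma \ref{lem:radial},
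\[
V_S(x)-V(x)=\overline V(x)-V(x)\ge\delta_v(r).
\]
Since $V_S-V$ is continuous and $U_v$ is connected, the value $\delta_v(r)$ is attained.

(ii) With the functions $\pi_v$ constructed in Lemma \ref{lem:cap}, apply Lemma \ref{lem:real} to
\[
\pi^0=\sum_{v\in\Sigma}\chi_v\pi_v+\Bigl(1-\sum_{v\in\Sigma}\chi_v\Bigr)\nu\omega .
\]
Together with \eqref{eq:piv}, this gives \eqref{eq:opt}. The equality in \eqref{eq:minimax} holds because the supports are disjoint and $\chi_v(v)=1$. The inequality follows from (i).
\end{proof}

By \eqref{eq:opt}, the error and the residual of $A^*$ vanish near the origin outside thin cones around the real eigenvectors of $C_0$. Call a form \emph{exact} if it is $C^1$ away from the origin and $E=0$ on a punctured neighborhood of the origin.

\begin{corollary}\label{cor:exact}
Assume $P_0\succ0$. A form that is $C^1$ away from the origin is exact if and only if $V_S=V$ near the origin. Furthermore:
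\begin{enumerate}[(i)]
\item If all real eigenvalues of $C_0$ are simple, an exact form exists if and only if $\delta_v(r)=0$ for all $v\in\Sigma$ and all small $r>0$.
\item If $C_0$ has no real eigenvalue, an exact form exists.
\item If $h(v)\ne0$ for some simple $v\in\Sigma$, no exact form exists.
\end{enumerate}
\end{corollary}

\begin{proof}
If $V_S=V$, then $E=0$ by Proposition \ref{prop:V}. Conversely, let $E=0$ on a small punctured ball. By \eqref{eq:square}, every trajectory in this set satisfies
\[
\frac d{dt}(V_S-V)(y)=\|u-\tilde u(y)\|_R^2-\|u-u^*(y)\|_R^2 .
\]
Let $x\ne0$ be small. Along $y^*$, the difference $V_S-V$ is nondecreasing and tends to zero, so $V_S(x)\le V(x)$.

By Peano's theorem, there is a maximal solution of $\dot y=F(y)$, $y(0)=x$, in the punctured ball. Along it, $V_S-V$ is nonincreasing and $\frac d{dt}V_S=-\ell$. Since $V_S(y)$ is comparable to $\|y\|^2$, this solution stays within distance $O(\|x\|)$ of the origin and has finite cost. If its maximal time is finite, it tends to the origin. Otherwise $y\in L^2$ by \eqref{eq:detect}. In both cases $\liminf\|y(t)\|=0$, and so $V_S(x)\ge V(x)$.

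Statements (i)--(iii) now follow from Theorem \ref{thm:opt} and the expansion of $\delta_v$.
\end{proof}

For $k=2$, with $A_0$, $B$, $Q$ and $R$ fixed, the equation $h(v)=0$ defines an affine hyperplane in the space of quadratic Taylor coefficients of $f$. In this sense, exact forms generically do not exist once $P_0\succ0$ and $C_0$ has a simple real eigenvalue. In odd dimension, every $C_0$ with simple spectrum has such an eigenvalue.

\begin{remark}
The Lipschitz form in Corollary \ref{cor:exact}(ii) cannot in general be chosen differentiable at the origin. Take $k=2$, and suppose that $A$ is differentiable at $0$ with $V_S=V$. Then $P(x)x=P_0x+p_2(x)+o(\|x\|^2)$ with $p_2$ quadratic. From \eqref{eq:level} and Lemma \ref{lem:lead} we obtain the polynomial identities
\[
2p_2^\top C_0x=-h=\nabla V_3^\top C_0x,\qquad x^\top p_2=V_3 .
\]
At a complex eigenvector, $C_0v=-\mu v$, they give $2\mu V_3(v)=h(v)=3\mu V_3(v)$. Thus $h$ must vanish at every complex eigenvector of $C_0$.
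\end{remark}

\begin{remark}
The construction of $A^*$ uses $V$ only through the function $\nu\in\mathcal R$. We may therefore replace $V$ by its Taylor polynomial of degree $n\ge k+1$, which can be computed from the data \cite{Lukes}. The minimum \eqref{eq:delta} changes by $O(r^{n+1})$, so the resulting form attains the optimal error in \eqref{eq:minimax} up to $O(r^{n+1})$.
\end{remark}

\begin{example}[Van der Pol oscillator]
The oscillator in \cite[Example 2.2]{Sal} has
\[
A_0=\begin{pmatrix}0&1\\-1&-1/2\end{pmatrix},\qquad B(0)=0,\qquad Q=\begin{pmatrix}0&0\\0&1\end{pmatrix},
\]
and an exact form for its particular nonlinearity is exhibited there. Here $P_0=I$, and $C_0=A_0$ has eigenvalues $(-1\pm i\sqrt{15})/4$. By Corollary \ref{cor:exact}(ii), every smooth system with these linear data has an exact form.
\end{example}

\begin{example}[Allen--Cahn equation]
Consider the semidiscrete model of \cite[Example 3.2]{Sal}, with a symmetric discrete Laplacian $A^\Delta$. After dividing the cost by the mesh size, the data are
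\[
f(y)=A_0y-(y_i^3)_{i=1}^d,\qquad A_0=\sigma A^\Delta+I,\qquad B=Q=I,\qquad R=\tilde\gamma I,
\]
so that $k=3$. Let $A_0v=av$ with $\|v\|=1$, and put $\mu=\sqrt{a^2+1/\tilde\gamma}$. Then $P_0v=\tilde\gamma(a+\mu)v$, $C_0v=-\mu v$, and
\[
h(v)=-2\tilde\gamma(a+\mu)\sum_iv_i^4,\qquad\kappa(v)=\frac{h(v)}{4\mu}<0 .
\]
Taking $x=rv$ and $u=-\mu x-f(x)$ in \eqref{eq:Vbar}, and using Lemma \ref{lem:lead}, we find
\[
\overline V(rv)\le\tilde\gamma(a+\mu)r^2+\frac{h(v)}{2\mu}r^4+O(r^6),\qquad
V(rv)=\tilde\gamma(a+\mu)r^2+\frac{h(v)}{4\mu}r^4+O(r^5).
\]
By Lemma \ref{lem:radial}, every semilinear form satisfies
\[
V(rv)-V_S(rv)\ge\frac{\tilde\gamma(a+\mu)}{2\mu}\Bigl(\sum_iv_i^4\Bigr)r^4+O(r^5),
\]
with a remainder independent of the form. No assumption on multiplicities is needed here. Although the residual can be made to vanish at individual states, as observed numerically in \cite{Sal}, this model has no exact form.
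\end{example}

\section{Conclusions}\label{sec:concl}

Under explicit smallness conditions, which hold near the origin for regular forms, we have replaced the residual bound \eqref{eq:old} by a two-sided estimate evaluated along the SDRE trajectory. When $P_0\succ0$, we have found the best leading constant of the error over regular forms. When the real eigenvalues of $C_0$ are also simple, we have determined the minimal error on small spheres exactly and characterized the existence of forms with zero residual. The obstructions concern $V_S$ and its residual. They do not prevent the uncorrected feedback $-R^{-1}B^\top P(x)x$ from being optimal, as it is in \cite{HL96}.

The results on optimal forms are local, and their extension to large domains remains open. So does the exact minimal error for multiple real eigenvalues, where we have determined only the leading constant over regular forms. The numerical evaluation of the constants in Theorem \ref{thm:encl} for discretized PDEs is a further problem that we have not addressed.

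\end{document}
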